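# Log-MoMA: Model-based Mirror Ascent with Optimal Sample and Oracle Complexity for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model-based methods for offline reinforcement learning (RL) alternate between finding a worst-case model in a confidence set and improving the policy in that model. Known guarantees for this scheme, including that of MoMA (Hong et al., 2024), have an optimization error of order $T^{-1/2}$ after $T$ calls to the worst-case oracle. We develop Log-MoMA, which keeps the confidence set, the oracle and the unrestricted policy class, but applies mirror ascent to the logarithm of a shifted action-value function. With effective horizon $H$, $m$ actions, $M$ candidate models, concentrability $C$ and $n$ offline transitions, its suboptimality is of order
$$\sqrt{\frac{H^3C\log M}{n}}+\frac{H^2\log m}{T}.$$
We prove that this rate, capped at $H$, is minimax optimal up to universal constants among all learners that read $T\le M/2$ models from the class, whichever oracle selects them. The number of oracle calls for accuracy $\epsilon$ thus falls from $H^4\log m/\epsilon^2$ to the optimal $H^2\log m/\epsilon$. We also analyze a version with general function approximation, whose bound can be made finite under partial coverage alone.

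## 1 Introduction

Offline RL seeks a good policy from a fixed set of recorded transitions. It is the relevant formulation when new experiments are costly or unsafe. Its central difficulty is that a learned policy may reach states and actions about which the data say little.

Pessimism addresses this difficulty. By optimizing a lower confidence bound on the value, a learner can compete with every policy that the data cover (Rashidinejad et al., 2021; Xie et al., 2021). For general classes of transition models, Uehara and Sun (2022) maximize the worst-case value over a confidence set. Wang et al. (2024) showed, for finite horizons, that this max-min policy has a variance-dependent error bound with sharp dependence on the horizon. These guarantees assume that the max-min problem has been solved.

Hong et al. (2024) proposed an iterative method, MoMA. In each iteration an oracle finds the worst model for the current policy, and mirror ascent then updates the policy. Their main theorem bounds the suboptimality against a comparator $\pi^\dagger$ by a multiple of
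$$H^3C_{\pi^\dagger}\varepsilon_{\rm est}+H^2\sqrt{\frac{\log m}{T}}+H^{3/2}m\sqrt{\sup_s\frac{d^{\pi^\dagger}_{P^*}(s)}{\mu_0(s)}}\times(\text{regression error}).\tag{1}$$
Here $\varepsilon_{\rm est}$ is the $L^1$ radius of the confidence set, and the ratio compares the occupancy of $\pi^\dagger$ with the initial distribution. Each oracle call is a non-rectangular robust evaluation problem, which is NP-hard in general (Wiesemann et al., 2013), so the number of calls matters. To our knowledge, $T^{-1/2}$ remains the best published rate for pessimistic actor-critic methods with general function classes (Xie et al., 2021; X. Li et al., 2026).

In this study we determine how many calls are needed. Our algorithm, Log-MoMA, replaces $Q$ by $\log(1+Q/H)$ in the policy improvement step and uses step size one. In a fixed environment this is the reward-weighted update of Dayan and Hinton (1997) and Peters and Schaal (2007), applied to shifted rewards. The update is therefore classical. Our contribution is its analysis when an adversary replaces the model in every iteration, together with a lower bound for all algorithms.

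Under the assumptions of Hong et al., the second term of (1) becomes $H^2\log m/T$. The first term loses a factor $H$, and it becomes $\sqrt{H^3C_{\pi^\dagger}}\,\varepsilon_{\rm hel}$ in terms of the Hellinger radius $\varepsilon_{\rm hel}$. An iterative method thus attains the statistical order of the max-min policy. In the third term, $\mu_0$ may be replaced by the offline state distribution. Finally, we show that no learner can improve either of the first two terms.

Section 2 fixes the setting. Section 3 describes Log-MoMA, and Section 4 gives its version with function approximation. Section 5 states the upper and lower bounds. Section 6 shows on a small example that the original update cannot attain the new rate, and Section 7 concludes.

## 2 Preliminaries

**Markov decision processes and offline RL:** The MDP has a standard Borel state space $\mathcal S$, actions $\mathcal A=\{A_1,\dots,A_m\}$ with $m\ge2$, and an unknown kernel $P^*$. The reward $r\in[0,1]$, the initial distribution $\mu_0$ and the discount factor $\gamma\in[0,1)$ are known. We put $H=1/(1-\gamma)$.

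For a policy $\pi$ and a kernel $P$, the value functions $V_P^\pi(s)$ and $Q_P^\pi(s,a)$ lie in $[0,H]$. We write $V_P^\pi=\mathbb E_{\mu_0}V_P^\pi(s)$, and $d_P^\pi$ for the normalized discounted occupancy measure. Thus $V^\pi_P=H\,\mathbb E_{d^\pi_P}r$. For a function $y$ on $\mathcal S$, let $Py(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}y(s')$. The learner has a model class $\mathcal P$ and a dataset $\mathcal D_n$ of $n$ transitions.

**Partial coverage:** Let $\rho$ be the law of the recorded state-action pairs. For a stationary comparator $\pi^\dagger$, put $d^\dagger=d^{\pi^\dagger}_{P^*}$ and $w=d^\dagger/\rho$, and define
$$C_{\pi^\dagger}=\sup_{s,a}w(s,a),\qquad \Sigma_{\pi^\dagger}^2=\gamma^2H^2\,\mathbb E_\rho\Big[w^2\,\mathrm{Var}_{s'\sim P^*(\cdot|s,a)}V^{\pi^\dagger}_{P^*}(s')\Big].$$
The second quantity is the efficiency bound for evaluating $\pi^\dagger$ from such data (Kallus and Uehara, 2022). It vanishes for deterministic dynamics, and $\Sigma_{\pi^\dagger}^2\le2H^3C_{\pi^\dagger}$ by Lemma 2.

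## 3 Logarithmic mirror ascent for offline RL

Algorithm 1 gives Log-MoMA with exact action values. Its output $\widehat\pi$ draws one iterate uniformly at the start of an episode and then follows it.

> **Algorithm 1. Log-MoMA**
>
> **Input:** a confidence set $\mathcal P_{n,\alpha_n}$ and a number of iterations $T$.
>
> **Initialization:** $\pi_0(\cdot|s)=\mathrm{Unif}(\mathcal A)$.
>
> **For** $t=0,\dots,T-1$:
> 1. Conservative policy evaluation: $P_t\in\arg\min_{P\in\mathcal P_{n,\alpha_n}}V_P^{\pi_t}$.
> 2. Policy improvement: $\pi_{t+1}(a|s)\propto\pi_t(a|s)\big(1+Q^{\pi_t}_{P_t}(s,a)/H\big)$.
>
> **Output:** $\widehat\pi=\mathrm{Unif}(\pi_0,\dots,\pi_{T-1})$.

### 3.1 Policy evaluation: a worst-case model

This step is that of Hong et al. (2024). Given an empirical loss $\widehat L_n$ with minimizer $\widehat P$, let
$$\mathcal P_{n,\alpha_n}=\{P\in\mathcal P:\widehat L_n(P)-\widehat L_n(\widehat P)\le\alpha_n\}.$$
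An oracle returns $P_t$, breaking ties by a fixed rule. Write $h_P^2(s,a)=\int\big(\sqrt{dP(\cdot|s,a)}-\sqrt{dP^*(\cdot|s,a)}\big)^2$. We measure the confidence set by
$$\varepsilon_{\rm est}=\sup_{P\in\mathcal P_{n,\alpha_n}}\mathbb E_\rho\|P(\cdot|s,a)-P^*(\cdot|s,a)\|_1,\qquad \varepsilon_{\rm hel}^2=\sup_{P\in\mathcal P_{n,\alpha_n}}\mathbb E_\rho h_P^2 .$$

### 3.2 Policy improvement: mirror ascent on the log value

Define $q_t=1+Q^{\pi_t}_{P_t}/H$ and $v_t(s)=1+V^{\pi_t}_{P_t}(s)/H$. Both take values in $[1,2]$. The update is the mirror ascent step
$$\pi_{t+1}(\cdot|s)=\arg\max_{p\in\Delta(\mathcal A)}\big\{\langle\log q_t(s,\cdot),p\rangle-\mathrm{KL}(p\,\|\,\pi_t(\cdot|s))\big\}=\pi_t(\cdot|s)\frac{q_t(s,\cdot)}{v_t(s)}.\tag{2}$$
Its normalizing constant is exactly the shifted value $v_t$. Hence $\sum_{t<T}\log(q_t/v_t)=\log(\pi_T/\pi_0)\le\log m$, however the models $P_t$ vary. Our analysis converts this identity into a bound on values, while paying for the difference between $P_t$ and $P^*$ only along the comparator's trajectories.

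## 4 A practical algorithm

In a large state space, (2) cannot be tabulated. Following Lan (2022) and Hong et al. (2024), we fit an augmented action-value function, so that a single fitted function represents each policy.

### 4.1 Function approximation

Let $\beta=1/(mT)$ and $B=H\log(2mT)$, and define
$$\widetilde Q_t(s,a)=H\log q_t(s,a)+H\log\big(\pi_t(a|s)+\beta\big).$$
The floor $\beta$, a device similar to fixed share (Herbster and Warmuth, 1998), ensures $|\widetilde Q_t|\le B$. We fit $\widetilde Q_t$ in a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[-B,B]$.

The regression inputs are $N$ independent pairs $(s_j,a_j)$, drawn once and independently of $\mathcal D_n$. Each action is uniform and independent of its state. Let $\nu$ be the average of the laws of the states, and let $\|\cdot\|$ be the norm of $L^2(\nu\times\mathrm{Unif}(\mathcal A))$. The states may be simulated from $\mu_0$, taken from held-out offline data, or pooled from both sources. Thus $\nu$ is a restart distribution in the sense of Kakade and Langford (2002).

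### 4.2 Unbiased labels

Starting from $(s,a)$, simulate $\pi_t$ in $P_t$ for $\tau$ steps, where $\Pr(\tau=k)=(1-\gamma)\gamma^k$ for $k\ge0$. The last reward $X$ lies in $[0,1]$ and has mean $x=Q^{\pi_t}_{P_t}(s,a)/H$.

To estimate $\log(1+x)$, we truncate its power series at a random point, as in McLeish (2011). Draw $G$ with $\Pr(G=k)=2^{-k}$ for $k\ge1$, take $G$ independent copies of $X$, and set
$$Y=\log2-\frac1G\prod_{k=1}^G(1-X_k).\tag{3}$$
Then $\mathbb EY=\log2-\sum_{k\ge1}\frac1k\big(\frac{1-x}2\big)^k=\log(1+x)$. The variable $Y$ lies in an interval of length one and costs at most $2H$ simulated transitions on average.

> **Algorithm 2. Log-MoMA with function approximation**
>
> **Input:** $\mathcal P_{n,\alpha_n}$, $T$, $\mathcal F$ and $(s_j,a_j)_{j=1}^N$.
>
> **Initialization:** $\pi_0(\cdot|s)=\mathrm{Unif}(\mathcal A)$.
>
> **For** $t=0,\dots,T-1$:
> 1. Obtain $P_t\in\arg\min_{P\in\mathcal P_{n,\alpha_n}}V_P^{\pi_t}$.
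> 2. For each $j$, draw a fresh $Y_j$ from (3) at $(s_j,a_j)$, and put $y_j=HY_j+H\log(\pi_t(a_j|s_j)+\beta)$.
> 3. Find $f_t\in\arg\min_{f\in\mathcal F}\sum_j(f(s_j,a_j)-y_j)^2$.
> 4. Set $\pi_{t+1}(a|s)\propto\exp(f_t(s,a)/H)$.
>
> **Output:** $\widehat\pi=\mathrm{Unif}(\pi_0,\dots,\pi_{T-1})$.

## 5 Theoretical analysis

We bound the suboptimality of Algorithm 2 and then show that the first two terms of the bound are optimal. The proofs are in Appendix C.

**Assumption 1.**

(a) (Data generation). The transitions are i.i.d., with $(s_i,a_i)\sim\rho$ and $s_i'\sim P^*(\cdot|s_i,a_i)$.

(b) (Coverage of the comparator). $C_{\pi^\dagger}<\infty$.

(c) (Realizability). $P^*\in\mathcal P$.

(d) (Confidence set). $P^*\in\mathcal P_{n,\alpha_n}$ with probability at least $1-\delta$.

These conditions are contained in Assumption 1 of Hong et al. (2024). For a finite class with the log-likelihood loss, Lemma 3 gives (d) together with $\varepsilon_{\rm hel}^2\le3\log(2|\mathcal P|/\delta)/n$. Define
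$$\varepsilon_{\rm model}=\min\big\{\gamma H^2C_{\pi^\dagger}\varepsilon_{\rm est},\ \ 2\Sigma_{\pi^\dagger}\varepsilon_{\rm hel}+15H^2C_{\pi^\dagger}\varepsilon_{\rm hel}^2\big\}.\tag{4}$$
Let $\varepsilon_{\rm approx}=\max_{t<T}\min_{f\in\mathcal F}\|f-\widetilde Q_t\|$ be the approximation error along the run. Let $\kappa^2=\mathbb E_{s\sim\nu}[(d^\dagger(s)/\nu(s))^2]$, with $\kappa=\infty$ if the density does not exist.

**Theorem 1.** *Under Assumption 1, with probability at least $1-2\delta$, the output of Algorithm 2 satisfies, simultaneously for all covered comparators with $\kappa<\infty$,*
$$V^{\pi^\dagger}_{P^*}-V^{\widehat\pi}_{P^*}\le\underbrace{\varepsilon_{\rm model}}_{\text{model error}}+\underbrace{\frac{2H^2(2+\log m)}{T}}_{\text{policy optimization error}}+\underbrace{10H\sqrt m\,\kappa\Big(\varepsilon_{\rm approx}+2B\sqrt{\frac{\log(5T|\mathcal F|^2/\delta)}{N}}\Big)}_{\text{function approximation error}}.$$

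For Algorithm 1 the third term is absent (Theorem 3 in Appendix B). We compare the three terms with those of (1).

The first branch of the model error is smaller than its counterpart by a factor $H$. By Lemma 2, the second branch gives $\min\{H,\varepsilon_{\rm model}\}\le18\sqrt{H^3C_{\pi^\dagger}}\,\varepsilon_{\rm hel}$. For a finite class, the coefficient of $\sqrt{\log|\mathcal P|/n}$ therefore drops from $H^3C_{\pi^\dagger}$ to its square root. The algorithm needs no knowledge of $C_{\pi^\dagger}$ or $\Sigma_{\pi^\dagger}$.

The optimization error decays as $1/T$ instead of $1/\sqrt T$, with the same power of $H$.

In the last term, the choice $\nu=\mu_0$ gives $\kappa^2\le\sup_s d^\dagger(s)/\mu_0(s)$. Then $N$ is purely a simulation budget, and $n$ places no limit on $\mathcal F$, as in MoMA. That supremum is typically infinite when the initial state is fixed. Held-out offline states give $\kappa^2\le C_{\pi^\dagger}$ in every case, at the price that $N$ now counts offline states. Our regression target and norm differ from those of Hong et al., so the two approximation errors are analogous but not identical.

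To state the lower bound, we count the models that a learner reads.

**Definition 1.** A *$T$-model learner* consists of a selector and a planner. Both know $(\mathcal S,\mathcal A,r,\gamma,\mu_0)$, the dataset and a shared random seed. The selector also knows $\mathcal P$, and it chooses $T$ kernels from $\mathcal P$. The planner receives these kernels and returns a policy, which may be randomized and history dependent. Neither is limited in computation.

This covers every algorithm whose access to $\mathcal P$ consists of $T$ adaptive oracle calls that each return a member of $\mathcal P$: the selector simulates the interaction, and the planner replays it. Examples are worst-case oracles, likelihood maximization on reweighted data, and ensembles of $T$ fitted models. Algorithm 1 is a $T$-model learner.

Fix $\gamma,m,M,C$, and consider all instances $(\mathcal S,r,\mu_0,\mathcal P,P^*,\rho,\pi^\dagger)$ with $P^*\in\mathcal P$, $|\mathcal P|\le M$ and $C_{\pi^\dagger}\le C$. Let $\mathfrak R(n,T)$ be the infimum of those $\epsilon$ for which some $T$-model learner has $V^{\pi^\dagger}_{P^*}-V^{\widehat\pi}_{P^*}\le\epsilon$ with probability at least $9/10$ on every such instance.

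**Theorem 2.** *Let $\gamma\ge1/2$, $m\ge2$, $C\ge5$, $n,T\ge1$ and $M\ge2T$. Up to universal constants,*
$$\mathfrak R(n,T)\asymp\min\Big\{H,\ \underbrace{\sqrt{\frac{H^3C\log M}{n}}}_{\text{cost of finite data}}+\underbrace{\frac{H^2\log m}{T}}_{\text{cost of finitely many calls}}\Big\},$$
*and Algorithm 1 attains this rate. The lower bound $\min\{H,H^2\log m/T\}/512$ holds for every $n$, even on instances with deterministic dynamics, $C_{\pi^\dagger}=1$ and $\varepsilon_{\rm est}=\varepsilon_{\rm hel}=0$.*

For large classes, an order of $\log m\,\sqrt{Hn/(C\log M)}$ calls is therefore necessary and sufficient to reach a nontrivial statistical limit. The optimization term of (1) reaches that level only after a number of calls linear in $n$. Some relation between $M$ and $T$ is needed, because a learner that has read the whole class gains nothing from further calls.

## 6 A synthetic illustration

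One may ask whether a better analysis of MoMA would give the same rate. An example that can be solved by hand shows that it would not.

There is one initial state, with reward zero and three actions. Action $A_i$ leads with probability $p_i$ to an absorbing state of reward one, and otherwise to an absorbing state of reward zero. A model is thus a vector $(p_1,p_2,p_3)$. The comparator always plays $A_1$, and $\rho=d^\dagger$. All models below have $p_1=1/2$. Hence the likelihood confidence set is the whole class, $C_{\pi^\dagger}=1$ and $\varepsilon_{\rm est}=0$.

**Proposition 1.** *Replace the update in Algorithm 1 by that of MoMA, $\pi_{t+1}\propto\pi_t\exp(\eta Q^{\pi_t}_{P_t})$. For every $T\ge2$ and every $\eta>0$, there is an instance of the above form on which $V^{\pi^\dagger}_{P^*}-V^{\widehat\pi}_{P^*}\ge\gamma H/(12\sqrt T)$.*

A small step is slow to leave the uniform policy, while a large step lets two models push the policy back and forth. On the same instances, Log-MoMA loses at most $2H^2(\log3)/T$.

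## 7 Conclusion

We showed that mirror ascent on the logarithm of the shifted action value attains the optimal statistical error and the optimal number of oracle calls at the same time. It uses the assumptions and the oracle of MoMA, and it has no step size to tune.

Several questions remain. We reduce the number of oracle calls, but not the cost of one call. Our lower bound uses state spaces that grow with $n$ and $T$, and it concerns learners that see the class only through its members. Structured classes may need fewer calls. We also do not claim that the function approximation term is optimal.

# Appendix

## A Further discussions

### A.1 Comparisons with existing works: the model error

The order $\sqrt{H^3C/n}$ is known to be optimal in tabular problems (Rashidinejad et al., 2021; G. Li et al., 2024), and the statistical half of our lower bound is a standard construction of that kind. For general model classes, the closest result is that of Wang et al. (2024) for the max-min policy. We borrow from it the idea of bounding a difference of means by a variance and a Hellinger distance. For Bellman-complete value classes, Xi and Xie (2026) show that a further factor $H$ in sample size is unavoidable.

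The improvement from $H^3$ to $H^2$ in the $L^1$ branch can also be obtained for MoMA, using the decomposition of Xie et al. (2021). The Hellinger branch needs more. That decomposition involves the variance of the *iterates'* values along the *comparator's* trajectories, to which the law of total variance does not directly apply. In Lemma 1, the curvature of the logarithm supplies a negative quadratic term. This term absorbs the difference between the two value functions and leaves only the comparator's variance.

### A.2 Comparisons with existing works: the optimization error

Xie et al. (2021), Hong et al. (2024) and X. Li et al. (2026) control the actor by a regret bound for linear losses, which gives $T^{-1/2}$. In a fixed MDP, natural policy gradient has rate $1/T$ (Agarwal et al., 2021). That proof uses monotone improvement, which fails when the model changes, as Proposition 1 illustrates.

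Convergence of the reward-weighted update in a fixed MDP is studied by Štrupl et al. (2022) and Brun and Sun (2026). Telescoping the logarithms of multiplicative weights is familiar from portfolio optimization and from the Prod algorithm (Cover, 1984; Cesa-Bianchi et al., 2007).

For robust MDPs, linear convergence is known for rectangular uncertainty sets (Y. Li et al., 2022). Our confidence sets are not rectangular. M. Li et al. (2023) treat non-rectangular sets in $O(\epsilon^{-4})$ iterations, with the robust optimum as the benchmark instead of a covered policy. We know of no earlier lower bound on the number of models needed for pessimism. The counting step in our proof follows the sample compression argument of Littlestone and Warmuth (1986).

## B Additional theoretical results

The next theorem treats exact updates. It allows any initial policy and any standard Borel action space, with ratios of policies read as densities. We write $\log_+=\max\{0,\log\}$.

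**Theorem 3.** *Run Algorithm 1 from $\pi_0$. Under Assumption 1, with probability at least $1-\delta$, every covered comparator with $\pi^\dagger(\cdot|s)\ll\pi_0(\cdot|s)$ for $d^\dagger$-almost all $s$ satisfies*
$$V^{\pi^\dagger}_{P^*}-V^{\widehat\pi}_{P^*}\le\varepsilon_{\rm model}+\frac{2H^2}{T}\,\mathbb E_{d^\dagger}\log_+\frac{\pi^\dagger(a|s)}{\pi_0(a|s)}.$$
*The expectation is at most $\log m$ if $\pi_0$ is uniform on $m$ actions. It is at most $\log(1+C_{\pi^\dagger})$ if $\pi_0$ is the behavior policy $\rho(a|s)$.*

The last case gives a $1/T$ rate for continuous actions when the behavior policy is known.

If a prior is available, posterior samples can replace the oracle. Uehara and Sun (2022) proposed this and obtained a $T^{-1/2}$ optimization error.

**Corollary 1.** *Let $|\mathcal P|=M$, and draw $(P^*,\rho,\pi^\dagger)$ from a prior under which $P^*\in\mathcal P$ and $C_{\pi^\dagger}\le C$. In Algorithm 1, let the $P_t$ be independent draws from the posterior of $P^*$ given $\mathcal D_n$. Then*
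$$\mathbb E\big[V^{\pi^\dagger}_{P^*}-V^{\widehat\pi}_{P^*}\big]\le32\sqrt{\frac{H^3C\log(4eM)}{n}}+\frac{2H^2\log m}{T}.$$

## C Technical proofs

We begin with Theorem 3 and then add function approximation to obtain Theorem 1. Both proofs rest on Lemma 1 in Appendix D.

Put $q^\dagger=1+Q^{\pi^\dagger}_{P^*}/H$ and $v^\dagger(s)=1+V^{\pi^\dagger}_{P^*}(s)/H$. Define
$$\Gamma=\mathbb E_{d^\dagger}\Big[q^\dagger\log\frac{q^\dagger}{v^\dagger}\Big],$$
$$\mathcal M(P)=\min\Big\{\gamma H^2C_{\pi^\dagger}\mathbb E_\rho\|P-P^*\|_1,\ \ 2\Sigma_{\pi^\dagger}\sqrt{\mathbb E_\rho h_P^2}+15H^2C_{\pi^\dagger}\mathbb E_\rho h_P^2\Big\}.$$
Since $v^\dagger(s)=\mathbb E_{a\sim\pi^\dagger}q^\dagger(s,a)$, Jensen's inequality gives $\Gamma\ge0$. Also $\mathcal M(P)\le\varepsilon_{\rm model}$ on the confidence set. Averaging Lemma 1 over any sequence of pairs $(\pi_t,P_t)$ gives
$$V^{\pi^\dagger}_{P^*}-\frac1T\sum_{t<T}V^{\pi_t}_{P_t}\le\frac{H^2}{T}\Big(\mathbb E_{d^\dagger}\Big[q^\dagger\sum_{t<T}\log\frac{q_t}{v_t}\Big]-T\Gamma\Big)+\frac1T\sum_{t<T}\mathcal M(P_t).\tag{5}$$

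### C.1 Proof of Theorem 3

By (2), $\sum_{t<T}\log(q_t/v_t)=\log(\pi_T/\pi_0)$. Since $T\Gamma\ge\Gamma$, the expression in parentheses in (5) is at most
$$\mathbb E_{d^\dagger}\Big[q^\dagger\log\frac{\pi_Tv^\dagger}{\pi^\dagger q^\dagger}\Big]+\mathbb E_{d^\dagger}\Big[q^\dagger\log\frac{\pi^\dagger}{\pi_0}\Big].$$
By $\log y\le y-1$, the first term is at most $\mathbb E_{d^\dagger}[v^\dagger\pi_T/\pi^\dagger-q^\dagger]\le0$. The second is at most $2\,\mathbb E_{d^\dagger}\log_+(\pi^\dagger/\pi_0)$. Hence, for any sequence of models,
$$V^{\pi^\dagger}_{P^*}-\frac1T\sum_{t<T}V^{\pi_t}_{P_t}\le\frac{2H^2}{T}\,\mathbb E_{d^\dagger}\log_+\frac{\pi^\dagger}{\pi_0}+\frac1T\sum_{t<T}\mathcal M(P_t).\tag{6}$$
On the event $P^*\in\mathcal P_{n,\alpha_n}$, the choice of $P_t$ gives $V^{\pi_t}_{P_t}\le V^{\pi_t}_{P^*}$ for every $t$. The main claim follows.

For uniform $\pi_0$, we have $\pi^\dagger/\pi_0\le m$. For $\pi_0=\rho(\cdot|s)$, we have
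$$\mathbb E_{d^\dagger}[\pi^\dagger/\pi_0]=\mathbb E_{s\sim\rho,\,a\sim\pi^\dagger}[w(s,a)]\le C_{\pi^\dagger}.$$
The last claim follows from $\log_+y\le\log(1+y)$ and Jensen's inequality. ∎

### C.2 Proof of Theorem 1

Let $e_t=f_t-\widetilde Q_t$ and $\omega_t(s)=\max_ae_t(s,a)-\min_ae_t(s,a)$. The update of Algorithm 2 is $\pi_{t+1}\propto(\pi_t+\beta)\,q_t\exp(e_t/H)$. Since $q_t\le2$ and $v_t\ge1$,
$$\sum_a(\pi_t(a|s)+\beta)\,q_t(s,a)\le v_t(s)+\frac2T\le v_t(s)\exp(2/T).$$
Therefore
$$\pi_{t+1}(a|s)\ge\pi_t(a|s)\,\frac{q_t(s,a)}{v_t(s)}\exp\Big(-\frac2T-\frac{\omega_t(s)}H\Big).$$
Take logarithms, sum over $t$, and use $\pi_T/\pi_0\le m$. For all $(s,a)$ this gives
$$\sum_{t<T}\log\frac{q_t(s,a)}{v_t(s)}\le2+\log m+\frac1H\sum_{t<T}\omega_t(s).$$
The right side is nonnegative, and $0\le q^\dagger\le2$. On the event $P^*\in\mathcal P_{n,\alpha_n}$, inequality (5) thus yields
$$V^{\pi^\dagger}_{P^*}-V^{\widehat\pi}_{P^*}\le\varepsilon_{\rm model}+\frac{2H^2(2+\log m)}T+\frac{2H}T\sum_{t<T}\mathbb E_{d^\dagger}\omega_t .$$

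Next, $\omega_t(s)^2\le2\sum_ae_t(s,a)^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{d^\dagger}\omega_t\le\kappa\sqrt{\mathbb E_\nu\omega_t^2}\le\kappa\sqrt{2m}\,\|e_t\|.$$
Put $\ell=\log(5T|\mathcal F|^2/\delta)$. By Lemma 4, with probability at least $1-\delta$,
$$\|e_t\|\le\sqrt{12}\,\varepsilon_{\rm approx}+\sqrt{40}\,B\sqrt{\ell/N}\qquad\text{for all }t<T.$$
The stated constants follow from $\sqrt{96}\le10$ and $\sqrt{320}\le20$. Neither event depends on $\pi^\dagger$. ∎

### C.3 Proof of Theorem 2

**Upper bound.** Use Algorithm 1 with the confidence set of Lemma 3 and $\delta=1/10$. On the event of that lemma, (6) and Lemma 2 bound the suboptimality by
$$32\sqrt{H^3C\log(20M)/n}+2H^2\log m/T.$$
The suboptimality is also at most $H$. Since $M\ge2$, the upper bound follows.

**Lower bound in $T$.** We construct $2T$ models that agree on the data. Each one punishes a different kind of deviation from the comparator, and a planner must read a model to learn how to avoid its punishment.

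*Construction.* Put
$$L=\lfloor H/2\rfloor,\qquad b=\lfloor\log_2m\rfloor,\qquad K=\lceil2T/(Lb)\rceil.$$
Fix a set $\mathcal I\subseteq[K]\times[L]\times[b]$ of size $2T$ and a surjection $c:\mathcal A\to\{0,1\}^b$. Choose an integer $J\ge2n$ with $(2T)^{T+1}e^{-J/16}\le1/4$.

The states are the triples $(k,j,\tau)\in[K]\times[J]\times[L]$ and two absorbing states $s_+$ and $s_-$. The reward is one at $s_+$ and zero elsewhere. The initial distribution is uniform on the states $(k,j,1)$. A reference kernel $\bar P$ sends $(k,j,\tau)$ to $(k,j,\tau+1)$ under every action, where $(k,j,L+1)$ means $s_+$.

Let $\theta\in\{0,1\}^{\mathcal I\times[J]}$. For $i=(k,\tau,l)\in\mathcal I$, the model $P_i^\theta$ equals $\bar P$ with one exception: for each $j$, an action $a$ with $c(a)_l\ne\theta_{i,j}$ taken at $(k,j,\tau)$ leads to $s_-$. This model depends only on row $i$ of $\theta$. The class is $\mathcal P^\theta=\{P^\theta_i:i\in\mathcal I\}$, and its size is at most $2T\le M$.

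At $(k,j,\tau)$, the comparator plays the first action satisfying $c(a)_l=\theta_{(k,\tau,l),j}$ for all $l$ with $(k,\tau,l)\in\mathcal I$. At absorbing states it plays $A_1$. In every model of the class it follows $\bar P$ and has value
$$\gamma^LH\ge(1-L/H)H\ge H/2.$$
Let $\rho$ be its occupancy measure. Then $C_{\pi^\dagger}=1$. All models agree on the support of $\rho$, so $\varepsilon_{\rm est}=\varepsilon_{\rm hel}=0$.

*What the data reveal.* Draw $\theta$ and $i^*\in\mathcal I$ uniformly and independently, and put $P^*=P^\theta_{i^*}$. The state marginal of $\rho$ does not depend on $\theta$ or $i^*$, so we may draw the $n$ recorded states first. Let $J_0$ be the set of indices $j$ that occur among them. The dataset is determined by these states and by the columns of $\theta$ in $J_0$.

Condition on these states and columns, and on the learner's seed. The other $J'\ge J/2$ columns still consist of independent fair bits, and $i^*$ is still uniform and independent of $\theta$.

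*Loss in an unread model.* Fix a sequence $\mathbf i\in\mathcal I^T$, and let $\pi_{\mathbf i}$ be the planner's output on the corresponding models. Fix also an index $i=(k,\tau,l)$ that does not occur in $\mathbf i$. Condition further on all rows of $\theta$ except row $i$. This determines $\pi_{\mathbf i}$.

Let $p_j$ be the probability that $\pi_{\mathbf i}$, run in $\bar P$ from $(k,j,1)$, takes an action with $c(a)_l=1$ at $(k,j,\tau)$. The kernels $P_i^\theta$ and $\bar P$ agree until that action is taken, and they agree at all later states. So the suboptimality of $\pi_{\mathbf i}$ in $P_i^\theta$ equals
$$\frac{\gamma^LH}{KJ}\sum_{j=1}^J|p_j-\theta_{i,j}|.$$
The summands with $j\notin J_0$ are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, the sum exceeds $J'/4\ge J/8$ except with probability $e^{-J'/8}\le e^{-J/16}$.

There are at most $(2T)^{T+1}$ pairs $(\mathbf i,i)$. With probability at least $3/4$, every $\pi_{\mathbf i}$ therefore loses more than $H/(16K)$ in every model whose index is absent from $\mathbf i$.

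*Conclusion.* The selector's choice is a function of $\mathcal P^\theta$, the data and the seed. It is independent of $i^*$, so it omits $i^*$ with probability at least $1/2$. Hence the learner loses more than $H/(16K)$ with probability at least $1/4$. By averaging, the same holds for some fixed $(\theta,i^*)$.

Finally, $K\le\max\{1,4T/(Lb)\}$ and $Lb\ge H\log m/8$. Thus
$$\mathfrak R(n,T)\ge\frac1{512}\min\Big\{H,\frac{H^2\log m}T\Big\}.\tag{7}$$

**Lower bound in $n$.** This part holds even for a learner that knows the whole class. Put
$$D=\lfloor\log_2M\rfloor,\qquad p=\frac1{2H},\qquad\Delta=\min\Big\{p,\frac14\sqrt{\frac{CD}{nH}}\Big\}.$$
The states are $x_i,y_{i,1},y_{i,2}$ for $i\in[D]$, and an absorbing state $s_-$. The initial distribution is uniform on the $x_i$. The reward is one at the $y$-states and zero elsewhere. At $x_i$, action $A_1$ leads to $y_{i,1}$, and all other actions lead to $y_{i,2}$.

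The models are indexed by $\theta\in\{1,2\}^D$. Under any action, $y_{i,k}$ moves to $s_-$ with probability $p$ if $k=\theta_i$, and with probability $p+\Delta$ if $k\neq\theta_i$. Otherwise it stays in place. The comparator plays $A_{\theta_i}$ at $x_i$ and $A_1$ elsewhere.

Let $\rho$ give mass $1/(CD)$ to each of $(x_i,A_k)$ and $(y_{i,k},A_1)$ for $k=1,2$, and mass $1-4/C\ge1/C$ to $(s_-,A_1)$. Each pair with index $i$ has occupancy at most $1/D$, so $C_{\pi^\dagger}\le C$.

Entering the wrong $y$-state costs
$$\frac{\gamma}{1-\gamma+\gamma p}-\frac{\gamma}{1-\gamma+\gamma(p+\Delta)}\ge\frac{\gamma^2\Delta}{(2/H)^2}\ge\frac{H^2\Delta}{16}.$$
Let $W\in[0,1]$ be the probability that the output policy, started from $\mu_0$, makes this mistake.

Since $p+\Delta\le1/2$, the KL divergence between the Bernoulli laws with means $p$ and $p+\Delta$ is at most $2\Delta^2/p=4H\Delta^2$ in either direction. If two parameters differ in one coordinate, the laws of the datasets therefore have divergence at most $8nH\Delta^2/(CD)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every test of that coordinate then has average error at least $1/4$.

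For uniform $\theta$ we obtain $\mathbb EW\ge1/4$, and hence $\Pr(W>1/8)\ge1/7>1/10$. It follows that
$$\mathfrak R(n,T)\ge\frac{H^2\Delta}{128}\ge\frac1{512}\min\Big\{H,\sqrt{\frac{H^3CD}n}\Big\}.\tag{8}$$
Since $D\ge\frac12\log M$, averaging (7) and (8) completes the proof. ∎

### C.4 Proof of Proposition 1

Put $\lambda=\eta\gamma H/2$.

If $\lambda\le T^{-1/2}$, take the single model $(\frac12,0,0)$. At the initial state $\pi_t\propto(e^{\lambda t},1,1)$, so $\pi_t$ loses $\gamma H/(e^{\lambda t}+2)$. This is at least $\gamma H/5$ when $t\le\sqrt T$, which covers at least $\sqrt T$ of the $T$ iterates. The average loss is at least $\gamma H/(5\sqrt T)$.

If $\lambda>T^{-1/2}$, take the two models $P^+=(\frac12,1,0)$ and $P^-=(\frac12,0,1)$. They tie at the uniform policy. By symmetry, suppose the oracle returns $P^+$ there, and let $P^*=P^-$. Then $\pi_1\propto(1,e^\lambda,e^{-\lambda})$. The oracle next returns $P^-$, and $\pi_2$ is uniform again.

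Even iterates lose nothing, and each odd iterate loses
$$\gamma H\frac{\sinh\lambda}{1+2\cosh\lambda}\ge\frac{\gamma H}3\tanh\lambda\ge\frac{\gamma H}{4\sqrt T}.$$
The last step uses $\tanh x\ge3x/4$ on $[0,1]$ and monotonicity. At least a third of the iterates are odd, which proves the claim. ∎

### C.5 Proof of Corollary 1

Given the data and $P_0,\dots,P_{t-1}$, the models $P_t$ and $P^*$ have the same law. Hence $\mathbb EV^{\pi_t}_{P_t}=\mathbb EV^{\pi_t}_{P^*}$. For the same reason, $P_t$ lies outside the confidence set of Lemma 3 with probability at most $\delta$.

Put $Z_t=\mathbb E_\rho h_{P_t}^2$. For every $\delta\in(0,1)$, Lemma 3 now gives $\Pr(nZ_t>3\log(2M/\delta))\le2\delta$. Integrating this tail bound yields $\mathbb EZ_t\le z:=3\log(4eM)/n$.

Take expectations in (6), and use Lemma 2 and Jensen's inequality. The expected suboptimality is at most
$$2\sqrt{2H^3Cz}+15H^2Cz+2H^2\log m/T.$$
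It is also at most $H$. The last assertion of Lemma 2 and $18\sqrt3\le32$ finish the proof. ∎

## D Supporting lemmas

For bounded $\phi:\mathcal S\to\mathbb R$, the definition of $d^\dagger$ gives the flow identity
$$\mathbb E_{d^\dagger}[\phi(s)-\gamma P^*\phi(s,a)]=\tfrac1H\,\mathbb E_{\mu_0}\phi.\tag{9}$$

**Lemma 1 (Logarithmic performance difference across models).** *Let $\pi$ be any stationary policy and $P$ any kernel. Put $q=1+Q_P^\pi/H$ and $v(s)=1+V_P^\pi(s)/H$. Then*
$$V^{\pi^\dagger}_{P^*}-V^\pi_P\le H^2\Big(\mathbb E_{d^\dagger}\Big[q^\dagger\log\frac qv\Big]-\Gamma\Big)+\mathcal M(P).$$

*Proof.* With $\bar r=(1+r)/H$, the Bellman equations read
$$q=\bar r+\gamma Pv,\qquad q^\dagger=\bar r+\gamma P^*v^\dagger.\tag{10}$$
Define $\phi=v^\dagger\log(v/v^\dagger)$ and the residual $R=\gamma P^*\phi-q^\dagger\log(q/q^\dagger)$. Using $\mathbb E_{a\sim\pi^\dagger}q^\dagger=v^\dagger$ and then (9),
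$$\mathbb E_{d^\dagger}\Big[q^\dagger\log\frac qv\Big]-\Gamma=\mathbb E_{d^\dagger}\Big[q^\dagger\log\frac q{q^\dagger}-\phi\Big]=-\frac1H\mathbb E_{\mu_0}\phi-\mathbb E_{d^\dagger}R.$$
Since $-\phi\ge v^\dagger-v$, we have $-\frac1H\mathbb E_{\mu_0}\phi\ge(V^{\pi^\dagger}_{P^*}-V_P^\pi)/H^2$. It remains to show that $H^2\,\mathbb E_{d^\dagger}R\le\mathcal M(P)$.

*A pointwise bound on $R$.* Fix $(s,a)$. Let $x=q^\dagger(s,a)/q(s,a)\in[\frac12,2]$, and let $u(s')=xv(s')\in[\frac12,4]$. By (10),
$$R=\bar r\log x+\gamma P^*\Big[v^\dagger\log\frac u{v^\dagger}\Big],\qquad\bar r\,(x-1)=\gamma P^*v^\dagger-\gamma Pu.$$
In the first term of $R$, use $\log x\le x-1$. In the second, use $\log y\le2(\sqrt y-1)$, which gives
$$v^\dagger\log(u/v^\dagger)\le u-v^\dagger-\big(\sqrt u-\sqrt{v^\dagger}\big)^2.$$
Together these yield
$$R\le\gamma\Big\{(P^*-P)u-P^*\big[(\sqrt u-\sqrt{v^\dagger})^2\big]\Big\}.\tag{11}$$

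*The $L^1$ branch.* The function $u$ takes values in $[x,2x]$, an interval of length at most $2$. So (11) gives $R\le\gamma\|P(\cdot|s,a)-P^*(\cdot|s,a)\|_1$. Integrating against $d^\dagger\le C_{\pi^\dagger}\rho$ gives the first branch of $\mathcal M(P)$.

*The Hellinger branch.* Let $p$ and $p^*$ be densities of the two kernels at $(s,a)$ with respect to a common measure, and write $h=h_P(s,a)$. For a bounded function $y\ge-c$ with $c\ge0$,
$$(P^*-P)y=2\int(\sqrt{p^*}-\sqrt p)\sqrt{p^*}\,y-\int(\sqrt{p^*}-\sqrt p)^2y\le2h\sqrt{P^*(y^2)}+ch^2.\tag{12}$$

First take $y=u-v^\dagger\ge-3/2$. Since $(\sqrt u+\sqrt{v^\dagger})^2\le(2+\sqrt2)^2<12$, we have $(\sqrt u-\sqrt{v^\dagger})^2\ge y^2/12$. Therefore
$$(P^*-P)y-P^*\big[(\sqrt u-\sqrt{v^\dagger})^2\big]\le2h\sqrt{P^*(y^2)}-\tfrac1{12}P^*(y^2)+\tfrac32h^2\le13.5\,h^2.$$
Next take $y=v^\dagger-P^*v^\dagger(s,a)\ge-1$ in (12). This gives $(P^*-P)v^\dagger\le2h\sqrt{\mathrm{Var}_{P^*}v^\dagger}+h^2$.

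Adding the two bounds and using (11),
$$R\le\frac{2\gamma}H\,h\sqrt{\mathrm{Var}_{s'\sim P^*(\cdot|s,a)}V^{\pi^\dagger}_{P^*}(s')}+15h^2.$$
Multiply by $H^2w$ and integrate against $\rho$. The Cauchy–Schwarz inequality bounds the first term by $2\Sigma_{\pi^\dagger}(\mathbb E_\rho h_P^2)^{1/2}$. The second is at most $15H^2C_{\pi^\dagger}\mathbb E_\rho h_P^2$. ∎

The remaining lemmas use standard arguments, which we include to fix the constants. Lemma 2 is the total variance bound (cf. Azar et al., 2013).

**Lemma 2.** *We have $\Sigma^2_{\pi^\dagger}\le2H^3C_{\pi^\dagger}$. Moreover, for all $C,z\ge0$,*
$$\min\big\{H,\ 2\sqrt{2H^3Cz}+15H^2Cz\big\}\le18\sqrt{H^3Cz}.$$

*Proof.* Let $V$ and $Q$ be the value functions of $\pi^\dagger$ in $P^*$. Since $\gamma P^*V=Q-r$,
$$\gamma\,\mathrm{Var}_{P^*}V\le\gamma P^*(V^2)-(Q-r)^2\le\gamma P^*(V^2)-Q^2+2Hr.$$
By Jensen's inequality and (9), $\mathbb E_{d^\dagger}Q^2\ge\mathbb E_{d^\dagger}V^2\ge\gamma\,\mathbb E_{d^\dagger}P^*(V^2)$. Hence $\gamma\,\mathbb E_{d^\dagger}\mathrm{Var}_{P^*}V\le2H$. The first claim follows from $w^2\rho\le C_{\pi^\dagger}d^\dagger$.

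For the second claim, if $HCz\le1$ then $H^2Cz\le\sqrt{H^3Cz}$, and $2\sqrt2+15\le18$. Otherwise the right side exceeds $H$. ∎

**Lemma 3.** *Suppose that Assumption 1(a),(c) holds and $|\mathcal P|\le M$. Let $\widehat L_n$ be the average negative log-likelihood, and let $\alpha_n=\log(2M/\delta)/n$. With probability at least $1-\delta$, we have $P^*\in\mathcal P_{n,\alpha_n}$ and $\varepsilon_{\rm hel}^2\le3\alpha_n$.*

*Proof.* Let $\Lambda_P=\prod_iP(s_i'|s_i,a_i)/P^*(s_i'|s_i,a_i)$. Then $\mathbb E\Lambda_P\le1$ and
$$\mathbb E\sqrt{\Lambda_P}=\big(1-\tfrac12\mathbb E_\rho h_P^2\big)^n\le\exp\big(-\tfrac n2\mathbb E_\rho h_P^2\big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, every $P\in\mathcal P$ satisfies
$$\log\Lambda_P\le n\alpha_n,\qquad\log\Lambda_P\le2n\alpha_n-n\,\mathbb E_\rho h_P^2.$$
The first inequality, applied to $\widehat P$, puts $P^*$ in the confidence set. Every member $P$ of that set has $\log\Lambda_P\ge-n\alpha_n$. The second inequality then gives $\mathbb E_\rho h_P^2\le3\alpha_n$. ∎

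**Lemma 4.** *Let $\ell=\log(5T|\mathcal F|^2/\delta)$. With probability at least $1-\delta$, the fits of Algorithm 2 satisfy $\|f_t-\widetilde Q_t\|^2\le12\varepsilon_{\rm approx}^2+40B^2\ell/N$ for all $t<T$.*

*Proof.* Condition on $\mathcal D_n$. Let $\|\cdot\|_N$ be the empirical $L^2$ norm on the regression inputs.

*Comparison of norms.* The oracle is a fixed function of the policy, and each $\pi_t$ is either uniform or determined by a member of $\mathcal F$. So all targets $\widetilde Q_t$ lie in a set $\mathcal G$ of at most $|\mathcal F|+1$ functions, and this set does not depend on the regression inputs.

A random variable $U\in[0,1]$ satisfies $\mathbb Ee^{U}\le e^{2\mathbb EU}$ and $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Apply this to $U_j=(f-g)^2(s_j,a_j)/(4B^2)$, and use Markov's inequality. Outside an event of probability $2|\mathcal F||\mathcal G|e^{-\ell}$, all $f\in\mathcal F$ and $g\in\mathcal G$ satisfy
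$$\|f-g\|_N^2\le2\|f-g\|^2+\frac{4B^2\ell}N,\qquad\|f-g\|^2\le2\|f-g\|_N^2+\frac{8B^2\ell}N.\tag{13}$$

*Label noise.* Fix $t$, and condition also on the inputs and on the earlier iterations. Put $g=\widetilde Q_t$, and let $f^\circ$ minimize $\|f-g\|$ over $\mathcal F$. The errors $\xi_j=y_j-g(s_j,a_j)$ are independent and centered, and each lies in an interval of length $H$.

Apply Hoeffding's lemma to the variables $H^{-2}\xi_j\,(f-f^\circ)(s_j,a_j)$. Outside an event of probability $|\mathcal F|e^{-\ell}$, all $f\in\mathcal F$ satisfy
$$\frac2N\sum_j\xi_j\,(f-f^\circ)(s_j,a_j)\le\frac14\|f-f^\circ\|_N^2+\frac{2H^2\ell}N.$$
Since $f_t$ minimizes the squared loss, the left side at $f=f_t$ is at least $\|f_t-g\|_N^2-\|f^\circ-g\|_N^2$. Also $\|f_t-f^\circ\|_N^2\le2\|f_t-g\|_N^2+2\|f^\circ-g\|_N^2$. Hence
$$\|f_t-g\|_N^2\le3\|f^\circ-g\|_N^2+4H^2\ell/N.$$
Combining this with (13) and $H\le B$ gives the stated bound. The total failure probability is at most $(4|\mathcal F|^2+T|\mathcal F|)e^{-\ell}\le\delta$. ∎
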